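\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Smi}{S^{\setminus i}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Curv}{Curv}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Links Between Memorization, Input Curvature,\\ and Sub-Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input loss curvature is a cheap proxy for Feldman's memorization score. \citet{rav24} bound the score by the curvature of the leave-one-out model plus an offset, but the offset exceeds one. We prove a bound of the same form in which the curvature is \emph{divided by the size of the sample's sub-population}. The offset involves only the training loss and a third-order remainder. No stability, generalization, model bias or adjacency assumption is needed, and no constant depends on the input dimension. More precisely, memorization is controlled by the mean of the top eigenvalues of the input Hessian, and this dependence is sharp up to an absolute constant for every nonnegative spectrum. As a consequence, consider models with a bounded, smooth loss and bounded average curvature that interpolate $m$ samples of intrinsic dimension $k\ge4$. We show that their worst-case average memorization has exact order $m^{-2/k-1/(k+1)}$. This is polynomially smaller than the order $m^{-2/k}$ given by nearest-neighbor expansions.
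\end{abstract}

\section{Introduction}

Overparameterized models fit some of their training samples only because they have seen them. \citet{feldman} measures this effect by the drop in accuracy on a sample when it is left out of training. Estimating the score takes thousands of training runs \citep{fz}, so cheaper proxies are used instead. One of them is the curvature of the loss with respect to the input \citep{garg}.

The first theoretical account of this proxy is the main result of \citet[Theorem 5.1]{rav24}. It concerns a training set $S$ of size $m$ and a loss in $[0,L]$ with a $\rho$-Lipschitz Hessian. It assumes error stability $\beta$, generalization gap $\gamma$, model bias $\Delta$, and a training point at a random displacement $\alpha$ from $z_i$. It states that with high probability
\begin{equation}\label{eq:old}
|\mem(\A,S,i)|\le \frac1L\Ex_\phi[\Curv_\phi(z_i,\Smi)]+c_1,\qquad
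c_1=\frac{\frac\rho6\Ex\|\alpha\|^3+m\beta+(4m-1)\gamma+2(m-1)\Delta}{L}.
\end{equation}
The proof takes $\gamma\ge 2L/m$ (their Lemma A.1), so $c_1\ge7$, whereas $|\mem|\le1$. \citet{sule} recently gave a bound based on the nearest neighbor of $z_i$, in which curvature is multiplied by the squared distance to that neighbor. Both results compare $z_i$ with one other training point, and neither comes with a matching lower bound.

This paper uses all the training points that resemble $z_i$. A nonnegative smooth loss is nearly flat along the segment between two close points at which it is small. A model that fits its data can therefore have large curvature only in directions that the data have not explored. The leave-one-out model does not know which of these directions leads to $z_i$. To misclassify $z_i$ with appreciable probability, it must spread its curvature over many of them.

The contributions are as follows.
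\begin{itemize}
\item We multiply the curvature term of \eqref{eq:old} by a factor of order $s^2/m_B$. Here $m_B$ is the size of the sample's sub-population and $s$ is the resolution at which it is sampled. We also remove the three terms of $c_1$ that carry a factor $m$, together with the assumptions behind them. The training loss takes their place (Theorem~\ref{th:main}).
\item We identify the mean of the top eigenvalues as the function of the Hessian that governs memorization. The bound is sharp in the spectrum, the sample size and the confidence level (Theorem~\ref{th:spectrum}).
\item We determine the worst-case average memorization on data of intrinsic dimension $k\ge4$ when the Hessian is bounded on average in Schatten $p$-norm. The rate is $m^{-2/k-1/(k+p)}$, with no logarithmic factor (Theorems~\ref{th:rate} and~\ref{th:lower}). The curvature may be measured on the model's own training points.
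\end{itemize}

\section{Preliminaries and Notation}

Samples $z=(x,y)$ lie in $\R^d\times\mathcal Y$ with $\mathcal Y$ finite. The training set $S=(z_1,\dots,z_m)$ consists of $m\ge2$ independent draws from a distribution $\D$. Deleting $z_i$ gives $\Smi$, which has size $n=m-1$. A learning algorithm $\A$ with internal randomness $\phi$ maps a dataset $T$ to a hypothesis $h^\phi_T$, whose law does not depend on the order of $T$. A hypothesis may predict at random, for example by sampling from a softmax. The loss $\ell(h,z)$ is nonnegative, and
\[
\bar\ell_T(z)=\Ex_\phi[\ell(h_T^\phi,z)]
\]
is assumed finite. All maps are measurable, and all derivatives are taken in $x$.

For a symmetric matrix $H$, let $\lambda_1(H)\ge\dots\ge\lambda_d(H)$ be its eigenvalues, and put $\lambda_j(H)=0$ for $j>d$. We write $H_+$ for its positive part and $\|H\|_{\op}$ for its operator norm. The Schatten norm $\|H\|_p$ is the $\ell_p$ norm of the eigenvalues. Vectors carry the Euclidean norm.

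\section{Background}

\textbf{Memorization} is the score of \citet{feldman},
\[
\mem(\A,S,i)=\Pr[h_S^\phi(x_i)=y_i]-\Pr[h_{\Smi}^\phi(x_i)=y_i],
\]
where the probabilities are over $\phi$ and the prediction.

\medskip\noindent
\textbf{Error-Dominating Loss.} We assume that for some $L>0$ and all $h$ and $z$,
\begin{equation}\label{as:dom}
\ell(h,z)\ge L\Pr[h(x)\ne y].
\end{equation}
This covers $L$ times the error probability. It also covers cross-entropy with argmax prediction, with $L=\ln2$. It implies
\begin{equation}\label{eq:M}
L\,|\mem(\A,S,i)|\le M_i:=\max\{\bar\ell_{\Smi}(z_i),\bar\ell_S(z_i)\}.
\end{equation}
\citet{rav24} and \citet{sule} work with the loss difference $|\bar\ell_S(z_i)-\bar\ell_{\Smi}(z_i)|$, which the former identify with $L|\mem|$. This difference is also at most $M_i$. Our upper bounds are proved for $M_i$, so they hold for the loss difference even without \eqref{as:dom}.

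\medskip\noindent
\textbf{$\rho$-Lipschitz Hessian.} For every $h$ in the range of $\A$, every label $y$ and all $x,x'\in\R^d$,
\begin{equation}\label{as:lip}
\|\nabla^2\ell(h,(x,y))-\nabla^2\ell(h,(x',y))\|_{\op}\le\rho\|x-x'\|.
\end{equation}

\medskip\noindent
\textbf{Input Loss Curvature.} Put $\Curv^{(p)}_\phi(z,T)=\|\nabla^2\ell(h_T^\phi,z)\|_p$ and $\Curv_\phi=\Curv_\phi^{(1)}$. Thus $\Curv_\phi$ is the sum of the absolute eigenvalues, which is how \citet{rav24} define it in words. Their formula writes it as a trace, and the two agree for positive semidefinite Hessians. The signed trace admits no dimension-free bound (Appendix~\ref{app:lower}). The score estimated in their experiments is the square of $\Curv^{(2)}_\phi$.

We also use the averaged Hessian and, for an integer $b\ge1$, the mean of the positive parts of the top $b$ eigenvalues:
\[
H_T(z)=\Ex_\phi[\nabla^2\ell(h_T^\phi,z)],\qquad
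\Lambda_b(H)=\frac1b\sum_{j=1}^b\max\{\lambda_j(H),0\}.
\]
The power mean inequality and convexity of the norm give
\begin{equation}\label{eq:schatten}
\Lambda_b(H_T(z))\le b^{-1/p}\|H_T(z)\|_p\le b^{-1/p}\,\Ex_\phi[\Curv^{(p)}_\phi(z,T)].
\end{equation}

\medskip\noindent
\textbf{Sub-Populations.} A set of samples is \emph{pure} if its members share a label. Its diameter is that of its inputs. For $0<s\le r$, an \emph{$(r,s,N)$-sub-population} is a pure set $B$ of positive mass and diameter at most $r$, partitioned into $N$ cells of diameter at most $s$. Its size is $m_B=n\D(B)$. One may always take $s=r$ and $N=1$.

\medskip\noindent
\textbf{Fit.} For $t\in\{n,m\}$ and $\eta\ge0$, let
\[
F_t(B,\eta)=\Pr_{T=(z_1,\dots,z_t)\sim\D^t}\big[z_1\in B,\ \bar\ell_T(z_1)>\eta\big].
\]
We say that $\A$ \emph{fits $B$ at level $(\eta,\zeta)$} if $F_t(B,\eta)\le\zeta\D(B)$ for both values of $t$. In words, a training point in $B$ has loss above $\eta$ with probability at most $\zeta$. By Markov's inequality, mean training loss at most $\bar\eta$ on $B$ gives the level $(\bar\eta/\zeta,\zeta)$ for every $\zeta>0$.

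\medskip\noindent
\textbf{Intrinsic Dimension.} For $K\ge1$, we call $\D$ \emph{$(K,k)$-dimensional} if, for every $r\in(0,1]$, its support is covered by at most $Kr^{-k}$ pure sets of diameter at most $r$.

\section{Related Work}

\textbf{Input Loss Curvature} was proposed as a memorization proxy by \citet{garg} and analyzed by \citet{rav24}. The membership inference bound of \citet{clues} has similar terms proportional to $m$. The closest later result is Theorem 4.3 of \citet{sule}. It bounds the loss difference at $z_i$ by
\[
C_{ij}+\gamma_jd_{ij}+\tfrac32\kappa_id_{ij}^2+\tfrac{2\rho}3d_{ij}^3 .
\]
Here $d_{ij}$ is the distance to another training point $z_j$, $C_{ij}$ is a difference of training losses, and $\gamma_j$ is an input gradient norm. The quantity $\kappa_i$ is the expected squared Frobenius norm of the leave-one-out Hessian. That inequality concerns a fixed dataset. Ours uses independent sampling, needs no gradient term, and gains a factor $m_B^{-1/p}$ on the Schatten $p$-norm.

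\medskip\noindent
\textbf{Memorization} has also been related to statistics of the training trajectory, namely cumulative loss and cumulative input gradient \citep{csl,csg}. Those results concern other proxies and are not comparable with ours. The view that memorization is driven by small sub-populations is due to \citet{feldman}. In their experiments, \citet{rav24} improve their fit by letting $L$ vary with the number of samples in a memorization bin.

\medskip\noindent
\textbf{Generalization} bounds from partitions of the input space go back at least to \citet{xu}. \citet{bahri} expand the loss of an interpolating model around the nearest training point, and the quadratic term yields the rate $m^{-2/k}$. \citet{ju} use PAC-Bayes arguments with the Hessian in the weights rather than the inputs.

Our proofs borrow several known ideas. Controlling derivatives through nonnegativity is in the spirit of \citet{glaeser}. Lemma~\ref{lm:gauss} uses the change of measure of \citet{catoni} and the Gaussian smoothing of \citet{lst}. Such smoothing was applied to quadratic forms by \citet{oliveira} and \citet{cg}. The lower bounds use the standard device of a consistent learner that errs on unseen atoms, as in \citet{auer}.

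\section{Linking Memorization, Input Loss Curvature and Sub-Population Size}

We first bound the memorization of a single sample and show that the bound is sharp. We then pass to the average over samples and determine its optimal rate.

\subsection{Memorization and Input Loss Curvature}

\begin{theorem}[Curvature per Neighbor Bounds Memorization]\label{th:main}
Assume \eqref{as:dom} and \eqref{as:lip}. Let $B$ be an $(r,s,N)$-sub-population that $\A$ fits at level $(\eta,\zeta)$. Let $\delta\in(0,1)$, suppose $m_B\ge9N/\delta$, and put
\[
J=\lceil\ln(1/\delta)\rceil+4,\qquad b=\Big\lceil\frac{\delta m_B}{8J}\Big\rceil,\qquad c_1'=\frac{260\eta+78\rho rs^2}{L}.
\]
Conditionally on $z_i\in B$, with probability at least $1-\delta-16\zeta$ over $S$,
\begin{equation}\label{eq:main}
|\mem(\A,S,i)|\le\frac{26s^2}{L}\inf_{z\in B}\Lambda_b\big(H_{\Smi}(z)\big)+c_1'.
\end{equation}
In particular, on the same event,
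\begin{equation}\label{eq:maintrace}
|\mem(\A,S,i)|\le\frac{208Js^2}{\delta\,m_B}\cdot\frac1L\Ex_\phi[\Curv_\phi(z_i,\Smi)]+c_1'.
\end{equation}
\end{theorem}

\noindent\textit{Sketch of Proof.}
Choose a random training point in each cell as an anchor. By nonnegativity, the loss near a fitted anchor is bounded by a positive semidefinite quadratic form in the displacement, plus an error of order $\eta+\rho rs^2$. One form serves all cells of $B$, and it is small on the displacements of fitted training points. A Gaussian change of measure shows that it is then small on a fresh displacement too. The cost is the total excess of its eigenvalues over $\Lambda_b$. Appendix~\ref{app:main} has the full proof.

\medskip\noindent
\textbf{Interpreting the Theory.}
Inequality \eqref{eq:maintrace} is linear in the same curvature as \eqref{eq:old}, with a slope inversely proportional to the size of the sub-population. Thus a sample that is memorized beyond $c_1'$ typically has either few similar samples or curvature at least proportional to their number. For fixed $B$ and $\rho$, one can let $s\to0$ as $m\to\infty$. The slope is then $o(1/m)$, and the offset tends to $260\eta/L$, which is zero under exact interpolation. The infimum in \eqref{eq:main} allows the Hessian to be evaluated at any point of $B$, including a training point.

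\medskip\noindent
\textbf{Remark.}
Stability, generalization and small bias cannot replace the training loss. Let the labels be fair bits independent of the inputs, and let $\ell$ be $L$ times the error probability. Let $\A(T)$ be the constant classifier $|T|\bmod2$. Every classifier has risk $L/2$, so $\beta=\Delta=0$. The generalization gap is $O(Lm^{-1/2})$ at any fixed confidence, and the Hessian vanishes. Yet $|\mem|=1$ for every sample. So under the hypotheses of \eqref{eq:old} alone, no offset below one is possible.

\subsection{Memorization and the Hessian Spectrum}

\begin{theorem}[Sharpness for Every Spectrum]\label{th:spectrum}
There is an absolute constant $c>0$ with the following property. Let $s,L>0$, $\delta\in(0,1/8]$ and $n\ge\ln(1/\delta)/\delta$, and let $H$ be any positive semidefinite matrix. There are a distribution carried by one $(s,s,1)$-sub-population $B$ and an algorithm such that:
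\begin{itemize}
\item \eqref{as:dom} holds, \eqref{as:lip} holds with $\rho=0$, and $B$ is fitted at level $(0,0)$;
\item on $B$, the input Hessian always has the same nonzero eigenvalues as $H$;
\item with probability greater than $\delta$, $\ \mem(\A,S,i)\ge\min\{1,\,cs^2\Lambda_b(H)/L\}$, where $b$ is as in Theorem~\ref{th:main} with $m_B=n$.
\end{itemize}
\end{theorem}

\noindent\textit{Sketch of Proof.}
The data are uniform on about $n/\ln(1/\delta)$ orthogonal vectors, of which at least order $b$ are typically unseen. The learner outputs a quadratic loss whose top eigenvalues are spread evenly over unseen directions. Appendix~\ref{app:spectrum} has the full proof.

\medskip\noindent
\textbf{Interpreting Theorem~\ref{th:spectrum}.}
No other function of the eigenvalues improves the curvature term of \eqref{eq:main} by more than a constant in this setting. A rank-one $H$ shows that the slope in \eqref{eq:maintrace} is also optimal, including its factor $\ln(1/\delta)/\delta$.

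\subsection{Memorization and Intrinsic Dimension}

For $p\in[1,\infty)$ and $\kappa,\rho>0$, put $\nu=n/K$ and
\[
\sigma=\nu^{-1/k},\qquad r_*=\Big(\frac{\kappa^p}{\rho^p\nu}\Big)^{\frac1{k+p}},\qquad
w_*=\rho\sigma^3+\rho r_*\sigma^2=\rho\,\nu^{-\frac3k}+\rho^{\frac k{k+p}}\kappa^{\frac p{k+p}}\,\nu^{-\frac2k-\frac1{k+p}}.
\]

\begin{theorem}[Bounded Curvature $\Longrightarrow$ Vanishing Memorization]\label{th:rate}
Assume \eqref{as:dom}, \eqref{as:lip} and $\ell\le\rho$. Let $\D$ be $(K,k)$-dimensional with $k\ge4$ and $n>K$. Suppose that the expected training loss is at most $\bar\eta$ at sample sizes $n$ and $m$. Suppose also that
\begin{equation}\label{as:kappa}
\Ex\big[\Curv_\phi^{(p)}(z,T)^p\big]\le\kappa^p,\qquad T\sim\D^n,
\end{equation}
either for $z$ a uniformly chosen point of $T$ or for $z$ a fresh sample. Then, with an absolute constant $C$,
\[
\Ex_S|\mem(\A,S,i)|\le C\,\frac{\bar\eta+w_*}{L}.
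\]
\end{theorem}

For a bounded loss, the condition $\ell\le\rho$ is met by enlarging $\rho$.

\medskip
\noindent\textit{Sketch of Proof.}
Cut the support into cells of diameter about $\sigma$, and group the cells into sub-populations of diameter about $r$. Theorem~\ref{th:main} then gives a loss of order $\sigma^2\big(\rho r+\kappa(\nu r^k)^{-1/p}\big)$, and $r=r_*$ balances the two terms. Choosing the scales separately for each confidence level gives an integrable tail. Appendix~\ref{app:rate} has the full proof.

\begin{theorem}[The Rate Is Optimal]\label{th:lower}
Let $k>0$, $K\ge1$, $n\ge4$, $0\le\bar\eta\le L\le\rho$ and $\rho\max\{\sigma,r_*\}^3\le L$. There are a $(K,k)$-dimensional distribution and an algorithm that satisfy \eqref{as:dom}, \eqref{as:lip} and both versions of \eqref{as:kappa}, with $\ell\le L$ and training loss at most $\bar\eta$, such that
\[
\Ex_S[\mem(\A,S,i)]\ge c\,\frac{\bar\eta+w_*}{L}
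\]
for an absolute constant $c>0$.
\end{theorem}

\noindent\textit{Sketch of Proof.}
The main example has about $Kr_*^{-k}$ clusters at mutual distance of order $r_*$. Each cluster has about $\nu r_*^k$ points, placed in orthogonal directions at distance $\sigma/2$ from its center. The learner puts curvature of order $\rho r_*$ on each unseen direction. Appendix~\ref{app:lower} has the full proof.

\medskip\noindent
\textbf{Interpreting Theorems~\ref{th:rate} and~\ref{th:lower}.}
Fix all parameters except $m$, with $L\le\rho$ and $\bar\eta=0$. The conditions of Theorem~\ref{th:lower} then hold for large $m$. For $k\ge4$, the worst case over distributions and algorithms is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Bounded quantity & Average memorization\\
\hline
Sum of absolute eigenvalues ($p=1$) & $\Theta(m^{-2/k-1/(k+1)})$\\
Frobenius norm ($p=2$) & $\Theta(m^{-2/k-1/(k+2)})$\\
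Operator norm & $\Omega(m^{-2/k})$\\
\hline
\end{tabular}
\end{center}
The last row is proved in Appendix~\ref{app:lower}. Nearest-neighbor distances in dimension $k$ are typically of order $m^{-1/k}$, so $m^{-2/k}$ is also the size of the curvature term in a nearest-neighbor bound. An argument that uses the Hessian only through its operator norm cannot reach the first two rows.

\section{Conclusion}

For models that fit their training data, memorization is bounded by input loss curvature divided by the number of similar samples, up to a third-order remainder. The dependence on the Hessian spectrum and the resulting rate in the intrinsic dimension are optimal up to absolute constants.

The results have limits. The constants are not optimized, and we report no experiments. As in \eqref{eq:old}, the per-sample bound concerns the leave-one-out model and requires a Lipschitz Hessian. It is informative only when $\eta+\rho rs^2$ is small compared with $L$. The lower bounds use designed learners, with distributions and ambient dimensions that depend on $m$, so particular training methods may memorize less.

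\section*{Impact Statement}

Curvature scores are used to audit datasets and privacy risk. Our results suggest reading them together with the size of each sample's sub-population, because the same score gives a much weaker guarantee for a member of a small group.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $T=\Smi$ and let $y$ be the label of $B$. Identify $B$ with its set of inputs, and write $g(x)=\bar\ell_T(x,y)$ and $H(x)=H_T(x,y)$.

A function $f$ with $\rho$-Lipschitz Hessian satisfies \citep[Lemma 1]{np}
\[
\big|f(x+v)-f(x)-\langle\nabla f(x),v\rangle-\tfrac12v^\top\nabla^2f(x)v\big|\le\tfrac\rho6\|v\|^3 .
\]
Apply this to the loss of $h_T^\phi$ with $v$ and with $-v$, and add. The result shows that the Hessian is integrable in $\phi$. Averaging over $\phi$ gives
\begin{equation}\label{eq:second}
\big|g(x+v)+g(x-v)-2g(x)-v^\top H(x)v\big|\le\tfrac\rho3\|v\|^3,\qquad
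\|H(x)-H(x')\|_{\op}\le\rho\|x-x'\|.
\end{equation}
Fix a nonrandom point $x_0\in B$ and put
\[
G=H(x_0)_+,\qquad\tau=10\eta+3\rho rs^2 .
\]

\begin{lemma}[One Quadratic Form for All Cells]\label{lm:geom}
Let $u,x\in B$ and $v=x-u$. Suppose $\|v\|\le s$ and $g(u)\le\eta$. Then $g(x)\le v^\top Gv+\tau$. If also $g(x)\le\eta$, then $v^\top Gv\le\tau$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:second} at $u$, and use $g(u-v)\ge0$ and $H(u)\preceq G+\rho rI$. This gives
\[
g(x)\le2\eta+v^\top Gv+\rho rs^2+\tfrac\rho3s^3\le v^\top Gv+\tau .
\]

Now suppose $g(x)\le\eta$. The midpoint $\bar x=(u+x)/2$ is within distance $r$ of $x_0$. Apply \eqref{eq:second} at $\bar x$ with step $v/2$. Since $g(\bar x)\ge0$, we get $v^\top H(\bar x)v\le8\eta+\rho s^3/6$. Hence
\[
v^\top H(x_0)v\le8\eta+\tfrac\rho6s^3+\rho rs^2 .
\]
For a unit vector $e$, \eqref{eq:second} at $u$ with step $se$ gives $0\le2\eta+s^2e^\top H(u)e+\rho s^3/3$. This bounds the negative eigenvalues of $H(u)$, and therefore those of $H(x_0)$:
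\[
s^2\|G-H(x_0)\|_{\op}\le2\eta+\tfrac\rho3s^3+\rho rs^2 .
\]
Adding the last two displays yields $v^\top Gv\le10\eta+\rho s^3/2+2\rho rs^2\le\tau$.
\end{proof}

\begin{lemma}[Quadratic Forms Generalize]\label{lm:gauss}
Let $V_1,\dots,V_q$ be independent random vectors in the unit ball of $\R^d$, with laws $P_1,\dots,P_q$. Let $A\succeq0$ be a random matrix, which may depend on them, with $\Lambda_b(A)\le1$. For every integer $J\ge5$,
\[
\Ex\sum_{j=1}^qP_j\{v:v^\top Av>25\}\le3.2\Big(\Ex\,\#\{j:V_j^\top AV_j>1\}+qe^{-J}+\tfrac12J(b-1)\Big).
\]
\end{lemma}

\begin{proof}
Let $E=(A-I)_+$. We claim that $\tr E\le b-1$. Let $t$ be the number of eigenvalues of $A$ above $1$. The claim is clear if $t=0$. Otherwise $\Lambda_b(A)\le1$ forces $t<b$, and $\tr E=\sum_{j\le t}\lambda_j(A)-t\le b-1$.

Consider the laws $\Pi_0=\mathcal N(0,I)^{\otimes J}$ and $\Pi_A=\mathcal N(0,I+E)^{\otimes J}$ on tuples $W=(w_1,\dots,w_J)$. Then
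\[
\mathrm{KL}(\Pi_A\|\Pi_0)=\tfrac J2\big(\tr E-\ln\det(I+E)\big)\le\tfrac12J(b-1).
\]
Define the test $\psi(W,v)=\mathbf 1\{\sum_{l=1}^J\langle w_l,v\rangle^2>10J\}$. Under $\Pi_A$ the sum has the law of $v^\top(I+E)v\cdot\chi^2_J$, and $A\preceq I+E\preceq I+A$. The Chernoff bounds for $\chi_J^2$ give
\[
\Pr[\chi_J^2\ge5J]\le(5e^{-4})^{J/2}\le e^{-J},\qquad
\Pr[\chi_J^2\le0.4J]\le(0.4e^{0.6})^{J/2}\le\tfrac12 .
\]
So for $\|v\|\le1$,
\begin{equation}\label{eq:test}
\tfrac12\mathbf 1\{v^\top Av>25\}\le\Ex_{W\sim\Pi_A}\psi(W,v)\le\mathbf 1\{v^\top Av>1\}+e^{-J}.
\end{equation}

Let $p_j(W)=\int\psi(W,v)\,dP_j(v)$ and
\[
X(W)=\sum_{j=1}^q\big[(1-e^{-1})p_j(W)-\psi(W,V_j)\big].
\]
For fixed $W$ we have $\Ex e^{-\psi(W,V_j)}=1-(1-e^{-1})p_j(W)$. Independence and $1-a\le e^{-a}$ then give $\Ex e^{X(W)}\le1$. For every realization of $A$ and the $V_j$, the Donsker--Varadhan inequality states that
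\[
\Ex_{W\sim\Pi_A}X(W)\le\mathrm{KL}(\Pi_A\|\Pi_0)+\ln\Ex_{W\sim\Pi_0}e^{X(W)}.
\]
By Jensen's inequality and Fubini's theorem, the last term has nonpositive expectation. Take expectations, insert \eqref{eq:test}, and use $2/(1-e^{-1})<3.2$.
\end{proof}

\begin{lemma}[Masses and Counts]\label{lm:count}
Let $N$ disjoint sets have masses $\mu_a$, and let them contain $n_a$ of $n$ independent samples. For any random variables $\pi_a\in[0,1]$,
\[
\Ex\sum_a\mu_a\pi_a\le\frac2n\,\Ex\sum_a(n_a-1)_+\pi_a+\frac{3N}n .
\]
\end{lemma}

\begin{proof}
Sets of mass zero can be ignored. With $t=n\mu_a>0$,
\[
t\pi_a-2(n_a-1)_+\pi_a\le2+(t-2n_a)_+\le2+\frac{(t-n_a)^2}{t}.
\]
The count $n_a$ has mean $t$ and variance at most $t$, so the right side has expectation at most $3$. Sum over $a$ and divide by $n$.
\end{proof}

\begin{lemma}[Tail Bound on One Sub-Population]\label{lm:master}
Assume \eqref{as:lip}. Let $B$ be an $(r,s,N)$-sub-population, let $\eta\ge0$, and let $b\ge1$ and $J\ge5$ be integers. Put $\kappa_B=\inf_{x\in B}\Lambda_b(H(x))$ and $\Theta=s^2\kappa_B+\tau$. Then
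\[
\Pr[z_i\in B,\ M_i>26\Theta]\le15F_n(B,\eta)+F_m(B,\eta)+7\D(B)e^{-J}+\frac{4J(b-1)+3N}{n}.
\]
\end{lemma}

\begin{proof}
\emph{The matrix.} By Weyl's inequality, $\Lambda_b$ is $1$-Lipschitz in the operator norm. Hence
\[
s^2\Lambda_b(G)=s^2\Lambda_b(H(x_0))\le s^2\kappa_B+\rho rs^2\le\Theta .
\]
Put $A=s^2G/\Theta$. If $\Theta=0$, then $G=0$ and we put $A=0$. In both cases $s^2G=\Theta A$ and $\Lambda_b(A)\le1$. Both $A$ and $\Theta$ are functions of $T$.

\emph{Anchors.} Let $C_a$ be the cells of positive mass, with masses $\mu_a$ and counts $n_a$ in $T$. In each occupied cell, use independent auxiliary randomness to pick a training index uniformly. Call its input the anchor $u_a$. For every other training index $j$ in that cell, put $V_j=(x_j-u_a)/s$.

Condition on the cell memberships of all points of $T$, on the anchor indices, and on the anchors. The anchor indices depend on $T$ only through the memberships. So the $V_j$ are conditionally independent, and those from $C_a$ have the law $P_a$ of $(x-u_a)/s$ with $x\sim\D(\cdot\mid C_a)$. Their number is $\sum_a(n_a-1)_+$, which has mean at most $n\D(B)$.

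\emph{Unfitted points.} Let $U$ count the points of $T$ in $B$ with $g>\eta$. By symmetry of the algorithm, $\Ex U=nF_n(B,\eta)$. Let
\[
U'=\sum_{a:\,n_a\ge1}(n_a-1)\,\mathbf 1\{g(u_a)>\eta\}.
\]
The anchors are uniform given $T$, so $\Ex[U'\mid T]\le U$. If $g\le\eta$ at both $x_j$ and its anchor, then Lemma~\ref{lm:geom} and $\tau\le\Theta$ give $V_j^\top AV_j\le1$. Hence $\#\{j:V_j^\top AV_j>1\}\le U+U'$. Apply Lemma~\ref{lm:gauss} under the conditioning above and take expectations:
\begin{equation}\label{eq:cells}
\Ex\sum_{a:\,n_a\ge1}(n_a-1)P_a\{v:v^\top Av>25\}\le3.2\Big(2\Ex U+n\D(B)e^{-J}+\tfrac12J(b-1)\Big).
\end{equation}

\emph{The held-out point.} Let $\pi_a=\D(g>26\Theta\mid C_a)$. Suppose $g(u_a)\le\eta$, and let $x\in C_a$ be such that $v=(x-u_a)/s$ satisfies $v^\top Av\le25$. Then Lemma~\ref{lm:geom} gives $g(x)\le25\Theta+\tau\le26\Theta$. So for an occupied cell,
\[
\pi_a\le\mathbf 1\{g(u_a)>\eta\}+P_a\{v:v^\top Av>25\}.
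\]
Since $z_i$ is independent of $T$, Lemma~\ref{lm:count} and \eqref{eq:cells} give
\begin{align*}
\Pr[z_i\in B,\ g(x_i)>26\Theta]=\Ex\sum_a\mu_a\pi_a
&\le\frac2n\Big(7.4\,\Ex U+3.2\,n\D(B)e^{-J}+1.6J(b-1)\Big)+\frac{3N}n\\
&\le15F_n(B,\eta)+7\D(B)e^{-J}+\frac{4J(b-1)+3N}n .
\end{align*}
Finally, $26\Theta\ge\eta$ implies $\Pr[z_i\in B,\ \bar\ell_S(z_i)>26\Theta]\le F_m(B,\eta)$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Divide the bound of Lemma~\ref{lm:master} by $\D(B)$. The two fit terms contribute at most $16\zeta$. The choices of $J$ and $b$ and the condition on $m_B$ give
\[
7e^{-J}\le\frac\delta6,\qquad\frac{4J(b-1)}{m_B}\le\frac\delta2,\qquad\frac{3N}{m_B}\le\frac\delta3 .
\]
So $M_i\le26\Theta$ with conditional probability at least $1-\delta-16\zeta$, and \eqref{eq:M} gives \eqref{eq:main}. For \eqref{eq:maintrace}, take $z=z_i$ and use \eqref{eq:schatten} with $p=1$ and $b\ge\delta m_B/(8J)$.
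\end{proof}

\subsection{Proof of Theorem~\ref{th:spectrum}}\label{app:spectrum}

\emph{Hypotheses used in all lower bounds.} Let $\mathcal Y=\{0,1\}$, and let every sample have label $1$. A smooth function $g:\R^d\to[0,\infty)$ defines the hypothesis that predicts $0$ at $x$ with probability $\min\{1,g(x)/L\}$. Its loss is $g(x)$ at $(x,1)$ and $L$ at $(x,0)$, so \eqref{as:dom} holds. An algorithm is a map $T\mapsto g_T$. If $g_S$ vanishes on $S$, then
\begin{equation}\label{eq:memg}
\mem(\A,S,i)=\min\{1,g_{\Smi}(x_i)/L\}.
\end{equation}
We will use the inequality $1-1/Q\ge e^{-2/Q}$ for $Q\ge2$.

\emph{Construction.} Put $\theta=\ln(1/(4\delta))$. Since $\delta\le1/8$, we have $\frac13\ln(1/\delta)\le\theta\le\ln(1/\delta)$. Let $Q=\lceil2n/\theta\rceil$ and $b'=\lceil2\delta Q\rceil$. Then $\delta Q\ge2$ and $b'\le4\delta Q$. Let $\D$ be uniform on the points $(s/\sqrt2)e_j$, $j\le Q$, which form a set of diameter $s$. Take $d$ large, and call the coordinates beyond $Q$ spare.

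Given $T$, let $U$ be the number of unseen indices in $\{1,\dots,Q\}$. Select the first $\min\{U,b'\}$ of them, and add spare coordinates until $b'$ coordinates are selected. By the Schur--Horn theorem \citep{horn}, every vector majorized by a list of eigenvalues is the diagonal of a real symmetric matrix with those eigenvalues. So we can place on the selected coordinates a matrix with eigenvalues $\lambda_1(H),\dots,\lambda_{b'}(H)$ and constant diagonal $\Lambda_{b'}(H)$. Place the remaining eigenvalues of $H$ on the diagonal at other spare coordinates, and set all other entries to zero.

Call this matrix $\tilde H_T$, and let $g_T(x)=\frac12x^\top\tilde H_Tx$. This function is nonnegative and vanishes on $T$. Its Hessian is constant and has the required eigenvalues. At the selected support points it equals $s^2\Lambda_{b'}(H)/4$.

\emph{Probability.} For $T=\Smi$,
\[
\omega:=\Ex U=Q(1-1/Q)^n\ge Qe^{-\theta}=4\delta Q\ge\max\{b',8\}.
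\]
The events that two given indices are unseen are negatively correlated, so $\mathrm{Var}\,U\le\omega$. Therefore
\[
\Ex\min\{U,b'\}\ge\frac{b'}\omega\Ex\min\{U,\omega\}=b'\Big(1-\frac{\Ex|U-\omega|}{2\omega}\Big)\ge b'\Big(1-\frac1{2\sqrt\omega}\Big)>\frac{b'}2 .
\]
Thus $x_i$ is a selected point with probability greater than $b'/(2Q)\ge\delta$.

\emph{Comparison of $b'$ and $b$.} We have $Q\le4n/\theta$, so $b'\le48\delta n/\ln(1/\delta)$. Also $J\le4\ln(1/\delta)$, so $b\ge\delta n/(32\ln(1/\delta))$. Hence $b'\le1536\,b$. The quantity $\Lambda_t(H)$ is nonincreasing in $t$, while $t\Lambda_t(H)$ is nondecreasing. It follows that $\Lambda_{b'}(H)\ge\Lambda_b(H)/1536$, and \eqref{eq:memg} gives the theorem. \qed

\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Let $T=\Smi$. Fix $\delta\in[1/\nu,1)$, put $J=\lceil\ln(1/\delta)\rceil+4$, and let
\[
s=(\delta\nu)^{-1/k},\qquad r_\delta=r_*\Big(\frac J{\delta^2}\Big)^{\frac1{k+p}},\qquad r=\min\{1,\max\{s,r_\delta\}\},\qquad b=\Big\lceil\frac{\delta\nu r^k}J\Big\rceil .
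\]
Then $s\le r\le1$.

\emph{Two scales.} Partition the support into at most $Ks^{-k}=\delta n$ pure cells of diameter at most $s$. Cover the support by at most $Kr^{-k}$ pure sets of diameter at most $r$, and assign each cell to one such set that it meets. The cells assigned to a common set form a pure set of diameter at most $3r$. Discarding those of mass zero leaves at most $Kr^{-k}$ disjoint sub-populations. Let $B_i$ be the one containing $z_i$.

For $t\ge0$ put $F(t)=15F_n(\R^d\times\mathcal Y,t)+F_m(\R^d\times\mathcal Y,t)$. Then $\int_0^\infty F(t)\,dt\le16\bar\eta$. Sum Lemma~\ref{lm:master}, with $\eta=t$, over the sub-populations. We have $7e^{-J}\le\delta$ and $Kr^{-k}\cdot4J(b-1)/n\le4\delta$, and the numbers of cells contribute at most $3\delta$. So outside an event of probability at most $F(t)+8\delta$,
\begin{equation}\label{eq:global}
M_i\le26\big(s^2\kappa_{B_i}+10t+9\rho rs^2\big).
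\end{equation}

\emph{The curvature.} Call $B$ \emph{rough} if $\inf_{z\in B}\|H_T(z)\|_p>\kappa\delta^{-1/p}$. We claim that $B_i$ is rough with probability at most $5\delta$. By \eqref{as:kappa} and the inequalities of Jensen and Markov, the point $z$ in \eqref{as:kappa} satisfies
\[
\Pr\big[\|H_T(z)\|_p>\kappa\delta^{-1/p}\big]\le\delta .
\]
If $z$ is a fresh sample, the claim follows directly. If $z$ is a training point, then the expected number of points of $T$ in rough sub-populations is at most $\delta n$. Apply Lemma~\ref{lm:count} to all the cells, with $\pi_a$ the indicator that cell $a$ lies in a rough sub-population. This gives the bound $2\delta+3\delta$.

Suppose $B_i$ is not rough. If $r_\delta\le1$, then $r\ge r_\delta$, and \eqref{eq:schatten} gives
\[
\kappa_{B_i}\le\kappa(\delta b)^{-1/p}\le\kappa\Big(\frac J{\delta^2\nu r_\delta^k}\Big)^{1/p}=\rho r_\delta .
\]
If $r_\delta>1$, use \eqref{eq:second} with unit steps and $0\le\ell\le\rho$. This gives $\|H_T(z)\|_{\op}\le2\rho+\rho/3$ for all $z$. In both cases $\kappa_{B_i}\le3\rho r_\delta$.

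Put $w(\delta)=\rho s^3+\rho r_\delta s^2$. Since $r\le s+r_\delta$, the right side of \eqref{eq:global} is then at most $26(10t+12w(\delta))$. We have shown that
\begin{equation}\label{eq:tail}
\Pr[M_i>572\,t]\le F(t)+13\delta\qquad\text{whenever }t\ge w(\delta).
\end{equation}

\emph{Integration.} For $k\ge4$ and $p\ge1$ we have
\[
\frac3k\le0.75,\qquad\frac1{k+p}\le0.2,\qquad\frac2k+\frac2{k+p}\le0.9 .
\]
Also $J\le5+\ln(1/\delta)\le5\delta^{-1/5}$, so $J^{1/(k+p)}\le2\delta^{-0.04}$. Therefore $w(\delta)\le2w_*\delta^{-0.94}$.

For $t>2w_*$, choose $\delta=\max\{1/\nu,(2w_*/t)^{1/0.94}\}$. This lies in $[1/\nu,1)$ and satisfies $w(\delta)\le t$. Since $M_i\le\rho$, \eqref{eq:tail} gives
\[
\Ex M_i=572\int_0^{\rho/572}\Pr[M_i>572t]\,dt
\le572\Big(2w_*+16\bar\eta+13\int_{2w_*}^\infty\Big(\frac{2w_*}t\Big)^{1/0.94}dt\Big)+\frac{13\rho}\nu .
\]
The last integral equals $94w_*/3$, and $\rho/\nu\le\rho\nu^{-3/k}\le w_*$. Hence $\Ex M_i\le C(\bar\eta+w_*)$, and \eqref{eq:M} finishes the proof. \qed

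\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use the hypotheses of Appendix~\ref{app:spectrum}. It suffices to give one example for each of the terms $\bar\eta$, $\rho\sigma^3$ and $\rho r_*\sigma^2$, and to use the example for the largest term. The assumptions imply $\sigma\le1$ and $r_*\le1$.

We need two facts. First, a ball of radius $a$ in $\R^t$ contains $2^t$ points at mutual distances at least $a/2$. Indeed, the balls of radius $a/2$ around a maximal such set cover it, and volumes can be compared.

Second, fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For an orthogonal projection $P$, put
\[
\Psi(v)=\chi(\|v\|^2),\qquad\Psi_P(v)=\chi(\|v\|^2)\,\|Pv\|^2 .
\]
These functions take values in $[0,1]$ and vanish, with all derivatives, outside the open unit ball. On that ball, the derivatives of $\|v\|^2$ and $\|Pv\|^2$ have operator norm at most $2$. By the chain and product rules, the third derivatives of $\Psi$ and $\Psi_P$ have operator norm at most $1/c_0$, where $c_0\in(0,1]$ does not depend on $d$ or $P$.

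Now consider a sum of functions $c_0\rho a^3\Psi((x-o)/a)$ or $c_0\rho a^3\Psi_P((x-o)/a)$ whose centers $o$ are at least $2a$ apart. At most one summand is active at any point. So the sum has a $\rho$-Lipschitz Hessian and takes values in $[0,\rho a^3]$.

\medskip\noindent
\emph{The term $\bar\eta$.} Let $\D$ be a point mass. Let $g_T\equiv\bar\eta$ if $|T|=n$, and $g_T\equiv0$ otherwise. The Hessian vanishes and $\mem=\bar\eta/L$.

\medskip\noindent
\emph{The term $\rho\sigma^3$.} Let $\D$ be uniform on $n$ points in a ball of radius $\sigma/2$, at mutual distances at least $\sigma/4$. One set covers the support at scales $u\ge\sigma$. At scales $u<\sigma$, it is covered by $n=K\sigma^{-k}\le Ku^{-k}$ singletons. So $\D$ is $(K,k)$-dimensional. With $a=\sigma/8$, let
\[
g_T(x)=c_0\rho a^3\sum_{o}\Psi\Big(\frac{x-o}a\Big),
\]
where $o$ ranges over the support points absent from $T$. This function is at most $L$, vanishes on $T$, and has zero Hessian on the support. The point $x_i$ is absent from $\Smi$ with probability $(1-1/n)^n\ge e^{-2}$. In that case $\mem=c_0\rho\sigma^3/(512L)$ by \eqref{eq:memg}.

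\medskip\noindent
\emph{The term $\rho r_*\sigma^2$.} If $r_*<16\sigma$, the previous example suffices. Otherwise we use the following construction with $r=r_*$. It is valid for every $r\in[16\sigma,(L/\rho)^{1/3}]$.

Put $Q=\lfloor Kr^{-k}\rfloor$ and $q=\lfloor n/Q\rfloor$. Since $1\le Kr^{-k}\le n$,
\[
n/2\le Qq\le n,\qquad 1\le q\le2\nu r^k .
\]
Choose centers $o_1,\dots,o_Q$ in a ball of radius $r/4$ in $\R^t$, with $t=\lceil\log_2n\rceil$, at mutual distances at least $r/8$. Work in $\R^t\times\R^q$, and let $e_1,\dots,e_q$ be the standard basis of the second factor. Let $\D$ be uniform on the $Qq$ points $o_j+(\sigma/2)e_l$.

Each cluster has diameter at most $\sigma$, and the support has diameter at most $r$. At scale $u$, the support is therefore covered by one set if $u\ge r$, by $Q$ sets if $\sigma\le u<r$, and by at most $n$ sets if $u<\sigma$. Each of these counts is at most $Ku^{-k}$, so $\D$ is $(K,k)$-dimensional.

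Given $T$, let $P_j$ project onto the span of those $e_l$ for which $o_j+(\sigma/2)e_l$ is absent from $T$. With $a=r/16\ge\sigma$, let
\[
g_T(x)=c_0\rho a^3\sum_{j=1}^Q\Psi_{P_j}\Big(\frac{x-o_j}a\Big).
\]
This function has a $\rho$-Lipschitz Hessian and is at most $L$. In a neighborhood of cluster $j$ it equals $c_0\rho a\|P_j(x-o_j)\|^2$. So it vanishes on $T$ and equals $c_0\rho r\sigma^2/64$ at every absent support point.

Its Hessian on cluster $j$ is $2c_0\rho aP_j$. This has operator norm at most $\rho r$, and
\[
\|2c_0\rho aP_j\|_p\le\frac{\rho r}8(2\nu r^k)^{1/p}\le\rho r(\nu r^k)^{1/p}.
\]
At $r=r_*$ the right side equals $\kappa$, so both versions of \eqref{as:kappa} hold. The point $x_i$ is absent from $\Smi$ with probability $(1-1/(Qq))^n\ge e^{-4}$. By \eqref{eq:memg},
\begin{equation}\label{eq:lowerr}
\Ex_S[\mem(\A,S,i)]\ge\frac{c_0e^{-4}}{64}\cdot\frac{\rho r\sigma^2}L .
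\end{equation}
This proves the theorem. \qed

\medskip\noindent
\textbf{The Operator Norm.} Fix $\kappa$, $\rho$, $L$, $K$ and $k$, and take $r=\min\{\kappa/\rho,(L/\rho)^{1/3}\}$ in the last construction. This is admissible for large $m$. The Hessian then has operator norm at most $\kappa$ on the support, and the right side of \eqref{eq:lowerr} has order $m^{-2/k}$.

\medskip\noindent
\textbf{The Signed Trace.} In the second construction, replace $\Psi(v)$ by $\Psi(v)(1-\|v\|^2)$, halve $c_0$, and increase $d$. The memorization, the training loss and $\rho$ do not depend on $d$. The trace of the Hessian at an absent point is a negative multiple of $d$. Hence no bound of the form \eqref{eq:maintrace}, with a positive slope and an offset that are both independent of $d$, can hold with the signed trace in place of $\Curv_\phi$.

\end{document}
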